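# Short Proofs of Optimal Regret for Differentially Private Online Learning in a Stochastic Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of the main results of Hu, Huang, Mehta and Hegde (2021) on differentially private stochastic online learning. Under bandit feedback, one counting argument gives the $O\big(\sum_{j:\Delta_j>0}\ln(T)/\min\{\Delta_j,\epsilon\}\big)$ regret bound for both Anytime-Lazy-UCB and Lazy-DP-TS. The binomial estimates previously imported for Thompson Sampling are replaced by one use of Cauchy–Schwarz. Under full information, Jensen's inequality and a telescoping sum show that RNM-FTNL has regret $O(\ln(K)/\Delta_{\min}+\ln(K)/\epsilon)$ and worst-case regret $O(\sqrt{T\ln K}+\ln(K)/\epsilon)$. These bounds imply the original ones and have no extra $\ln T$ factor. The first rate was previously obtained by Cesari and Colomboni (2026), for a different algorithm and with a longer proof. We also prove the matching full information lower bounds directly.

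## 1. Introduction

A learner repeatedly chooses one of $K$ actions, whose rewards are drawn independently over time from an unknown distribution. Each reward vector may describe a person, so the sequence of choices should reveal little about any single vector. Hu, Huang, Mehta and Hegde (2021), HHMH hereafter, studied how much regret this requirement costs. Their main result has three parts: optimal upper bounds for bandits, an upper bound under full information, and a lower bound under full information. We reprove all three. The difficulty lies in a different place for each feedback model.

**(I) Bandit setting.** The hard step for Thompson Sampling is to show that an unlucky start does not exclude the best arm for long. HHMH rely here on Lemma 2.9 of Agrawal and Goyal (2017), a two-regime estimate proved with sharp bounds on partial binomial sums.

**(II) Full information setting.** Here the hard step is to add up the cost of the privacy noise over actions with very different gaps. Earlier proofs sort the actions into brackets by gap and tune a cutoff time for each bracket. In HHMH, every bracket pays for the noise separately, which loses a logarithm.

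### 1.1 Preview of Results

For bandits, we prove the instance-dependent and worst-case bounds of HHMH for their two algorithms (Theorems 3 and 4). The key is Lemma 5: after $n$ Bernoulli($\mu$) observations, the posterior odds of the event $\{\theta\le\mu-\delta\}$ have expectation at most $1/(n\delta^2)$. A batch of size $n$ is in use for at most $2n$ pulls. Every batch therefore costs at most $2/\delta^2$, and no regimes need to be distinguished.

For full information, we prove the optimal bounds for the algorithm of HHMH (Theorem 7). The noise cost of an epoch of length $n$ is charged to $F(n/2)-F(n)$, where
$$F(x)=\mathbb E\max_j\,(Z_j-x\Delta_j),$$
the $Z_j$ are the noise variables, and the $\Delta_j$ are the gaps. These differences telescope, and the actions are never partitioned.

For the lower bound (Theorem 8), we show that each early round is played suboptimally with probability at least $1/4$. This needs neither a private Fano inequality nor a reduction to hypothesis selection.

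Beyond elementary probability, the only outside result we use is Hoeffding's inequality.

## 2. Problem Setting

### 2.1 Bandit and Full Information Feedback

There are $K\ge2$ actions. The reward vectors $X(1),X(2),\ldots\in[0,1]^K$ are i.i.d. with means $\mu_1,\dots,\mu_K$. As in HHMH, action 1 is the unique best action. Put $\Delta_j=\mu_1-\mu_j$ and $\Delta_{\min}=\min_{j\ne1}\Delta_j$.

In round $t$ the learner plays $J_t$. It then sees $X_{J_t}(t)$ under bandit feedback, or all of $X(t)$ under full information. Its regret is
$$\mathcal R(T)=\sum_{t=1}^T\mathbb E\,\Delta_{J_t}.$$
HHMH assume Bernoulli rewards. We do so only for bandits. Throughout,
$$\mathbb D=\{1,2,4,8,\dots\},\qquad \kappa=1+\ln K,$$
and $\mathrm{Lap}(b)$ is the law with density $e^{-|z|/b}/(2b)$.

### 2.2 Differential Privacy

**Definition 1.** An algorithm is $\epsilon$-differentially private if, for every $t$, replacing one reward vector changes the probability of any event determined by $(J_1,\dots,J_t)$ by a factor of at most $e^\epsilon$. Here the rewards are fixed, and probability refers to the algorithm's own randomness.

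## 3. Background and Related Work

### 3.1 Bandit Feedback

**Non-private learning.** Our treatment of UCB is the classical argument of Auer, Cesa-Bianchi and Fischer (2002). For Thompson Sampling we keep, and reprove, the comparison of Agrawal and Goyal (2017) between pulls of a suboptimal arm and pulls of the best arm. What we replace is their estimate of the resulting odds. Restricting a posterior's denominator to a small set and then integrating likelihood ratios is a familiar step in Bayesian asymptotics (Ghosal, Ghosh and van der Vaart, 2000). Jaiswal et al. (2023) use that approach for Thompson Sampling with fractional posteriors. We have not seen the bound of Lemma 5(iii) elsewhere.

**Private learning.** Shariff and Sheffet (2018) proved the lower bound. Sajed and Sheffet (2019) matched it with an elimination algorithm that uses growing batches of fresh data. Anytime-Lazy-UCB is due to HHMH, and Lazy-DP-TS first appeared in Hu and Hegde (2022). Azize and Basu (2022) and Azize et al. (2025) obtain finer, mean-dependent bounds for other algorithms. We do not pursue those refinements.

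### 3.2 Full Information

**Non-private learning.** The optimal rate is $\ln(K)/\Delta_{\min}$ (see Mourtada and Gaïffas, 2019). The expected perturbed maximum is a standard potential for Follow-the-Perturbed-Leader (Abernethy et al., 2014). Absorbing part of a fluctuation into the excess risk is also standard, for example in the offset processes of Liang, Rakhlin and Sridharan (2015).

**Private learning.** Hu and Mehta (2024) posed the logarithmic gap in HHMH as an open problem. Wu and Wang (2025) reduced the privacy term to $\ln^2(K)/\epsilon$. For deterministic rewards they reached $\ln(K)/\epsilon$ with exponential or Gumbel noise, and noted that their analysis did not extend to Laplace noise.

The closest work is that of Cesari and Colomboni (2026), who settled the problem. The idea of paying for privacy once, through a telescoping potential, appears there. They change the algorithm to an exponential mechanism on a random prefix of each epoch, convert the regret into a sum over prefix lengths, and split the actions at a gap threshold. Small gaps are handled by brackets with tuned cutoffs, and large gaps by a drift estimate for a softmax potential. Our proof needs no prefix, threshold, brackets or drift estimate.

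For the lower bound, HHMH cite Mourtada and Gaïffas (2019) and adapt the private Fano inequality of Acharya, Sun and Zhang (2021). We apply directly the idea behind the latter, which is coupling followed by group privacy. For the non-private term we use the standard second-moment method for many hypotheses (Tsybakov, 2009, Chapter 2).

## 4. Optimal Private Regret in the Bandit Setting

The two algorithms process data in the same way. The pulls of arm $j$ are cut into consecutive batches of sizes $1,2,4,\dots$. When the batch of size $n$ is complete, its empirical mean $\widehat\mu_{j,n}$ is released as
$$\widetilde\mu_{j,n}=\widehat\mu_{j,n}+Z_{j,n}/n,\qquad Z_{j,n}\sim\mathrm{Lap}(1/\epsilon)\text{ independently}.$$
Each arm is pulled once in the first $K$ rounds. For $t>K$, let $O_j(t)$ be the size of the last batch of arm $j$ completed before round $t$, and put
$$\overline\mu_j(t)=\widetilde\mu_{j,O_j(t)}+\frac{3\ln t}{\epsilon\,O_j(t)}.$$
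The learner computes an index $\theta_j(t)$ from $\overline\mu_j(t)$, $O_j(t)$ and $t$, and pulls an arm of largest index. Since the batch after one of size $n$ has size $2n$,
$$\#\{t>K: J_t=j,\ O_j(t)=n\}\le 2n\qquad(n\in\mathbb D).\tag{1}$$

**Theorem 2.** *Every algorithm of this form is $\epsilon$-differentially private.*

*Proof.* Fix a horizon and all internal randomness other than the Laplace noise. The sequence of released sums $n\widetilde\mu_{j,n}$ then determines the pulls, and hence which rounds belong to which batch. The density of this sequence is a product of Laplace densities centred at the true batch sums. Replacing one reward vector moves at most one centre, by at most 1. The density therefore changes by a factor of at most $e^\epsilon$. ∎

### 4.1 Anytime-Lazy-UCB

This algorithm uses the index
$$\theta_j(t)=\overline\mu_j(t)+\sqrt{3\ln(t)/O_j(t)}.$$

**Theorem 3.** *For every $T\ge3$, Anytime-Lazy-UCB satisfies*
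$$\mathcal R(T)\le\sum_{j\ne1}\frac{800\ln T}{\min\{\Delta_j,\epsilon\}}\qquad\text{and}\qquad \mathcal R(T)\le57\sqrt{KT\ln T}+\frac{800K\ln T}{\epsilon}.$$

*Proof sketch.* Outside $O(1)$ rounds in expectation, the best arm's index exceeds $(\mu_1+\mu_j)/2$. Arm $j$'s index lies below this level once its batch is large, and (1) counts the pulls made before then. The full proof is in Appendix B.

### 4.2 Lazy-DP-TS

For $n\ge1$ and $a\in[0,1]$, write $B_{n,a}=\mathrm{Beta}(na+1,\,n(1-a)+1)$. Let $a_j(t)$ be $\overline\mu_j(t)$ clipped to $[0,1]$. Lazy-DP-TS draws, independently for each arm,
$$\theta_j(t)\sim B_{O_j(t),\,a_j(t)}.$$

**Theorem 4.** *Lazy-DP-TS satisfies both bounds of Theorem 3.*

The next lemma contains everything we need about the Beta distribution.

**Lemma 5.** *Fix $y\in(0,1)$. For $\theta\sim B_{n,a}$, let $Q_n(a)=\mathbb P\{\theta\le y\}/\mathbb P\{\theta>y\}$.*

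*(i) $\mathbb P\{\theta>a+u\}\le e^{-2nu^2}$ for all $u\ge0$.*

*(ii) $Q_n(a)$ is nonincreasing in $a$.*

*(iii) If $\widehat\mu$ is the mean of $n$ independent Bernoulli($\mu$) variables and $\mu>y$, then*
$$\mathbb E\,Q_n(\widehat\mu)\le\frac1{n(\mu-y)^2}.$$

*Proof sketch of Theorem 4.* Take $y=(\mu_1+\mu_j)/2$. Compared with UCB, there are two new ways to pull arm $j$. Its index may exceed $y$ despite a large batch, which is rare by (i). It may also win with an index of at most $y$. By (1), (ii) and (iii), this costs at most $8/\Delta_j^2$ expected pulls per batch of arm 1. Appendix C proves the lemma and the theorem.

## 5. Matching Upper and Lower Bounds Under Full Information

**Algorithm RNM-FTNL, with noise scale $b>0$.** Play action 1 in round 1. Then, for each $n\in\mathbb D$ in turn:

1. Let $S_j$ be the total reward of action $j$ in rounds $n,\dots,2n-1$.
2. Draw fresh independent $Z_1,\dots,Z_K\sim\mathrm{Lap}(b)$, and let $L_n=\arg\max_j(S_j+Z_j)$.
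3. Play $L_n$ in rounds $2n,\dots,4n-1$.

**Theorem 6.** *RNM-FTNL is $(2/b)$-differentially private.*

*Proof.* For fixed rewards the $L_n$ are independent, and each reward vector affects only one of them. Given the other noise variables, action $j$ is selected when $Z_j>\max_{i\ne j}(S_i+Z_i)-S_j$, up to ties of probability zero. Replacing one vector moves this threshold by at most 2. This changes the probability by a factor of at most $e^{2/b}$. ∎

**Remark on the noise scale.** We take $b=2/\epsilon$, as Wu and Wang (2025) do. HHMH write $b=1/\epsilon$, which is the calibration for scores that all move in the same direction. Replacing a vector can move scores in opposite directions. The regret bounds below hold for every $b$, so they cover both choices.

**Theorem 7.** *For every $T\ge1$, RNM-FTNL satisfies*
$$\mathcal R(T)\le1+\frac{112\,\kappa}{\Delta_{\min}}+8b\kappa\qquad\text{and}\qquad\mathcal R(T)\le1+14\sqrt{\kappa T}+4b\kappa.$$
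*The coordinates of a reward vector may be dependent.*

For $b\le2/\epsilon$, the first bound is at most $280\,(\ln(K)/\Delta_{\min}+\ln(K)/\epsilon)$. This is the rate of Cesari and Colomboni, in the same generality.

It also implies the finest form of the HHMH bound. Let $k_\ell$ count the gaps in $[2^{\ell-1}\Delta_{\min},2^\ell\Delta_{\min})$. That bound is
$$O\Bigg(\frac{\ln K}{\Delta_{\min}}+\sum_{\ell\ge1:\ k_\ell>0,\ 2^{\ell-1}\Delta_{\min}>\epsilon}\frac{1+\ln k_\ell}{\epsilon}\Bigg).$$
If $\Delta_{\min}\le\epsilon$, our bound is already of the order of the first term. Otherwise every nonempty bracket occurs in the sum, and over these brackets $\sum_\ell(1+\ln k_\ell)\ge\ln\prod_\ell(1+k_\ell)\ge\ln K$.

*Proof sketch of Theorem 7.* A maximum is convex, so centred sampling errors can only increase its expectation. It follows that $\frac n2\mathbb E\Delta_{L_n}$ is at most $F(n/2)-F(n)$ plus the expected sampling error of the leader. The first part telescopes, and the second is summed with Hoeffding's inequality. The full proof is in Appendix D.1.

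**Theorem 8.** *Let $K\ge4$, $\Delta\in(0,1/4]$ and*
$$T\ge N:=\max\Big\{\frac{\ln K}{16\Delta^2},\ \frac{\ln K}{10\epsilon\Delta}\Big\}.$$
*For every $\epsilon$-differentially private full information algorithm, there is a Bernoulli instance with a unique best action and $\Delta_{\min}=\Delta$ on which*
$$\mathcal R(T)\ge\frac{N\Delta}4=\max\Big\{\frac{\ln K}{64\Delta},\ \frac{\ln K}{40\epsilon}\Big\}.$$

For $T\ge\max\{1,2/(5\epsilon)\}\ln K$, take $\Delta=\max\{\sqrt{\ln(K)/(16T)},\ \ln(K)/(10\epsilon T)\}$. Then $\Delta\le1/4$ and $N=T$. This gives the minimax lower bound $\max\{\sqrt{T\ln K}/16,\ \ln(K)/(40\epsilon)\}$.

*Proof sketch of Theorem 8.* Hide the best action uniformly at random, and compare with the instance in which all actions are equal. In the first $N$ rounds, either the data are too few to locate the best action or privacy prevents the learner from acting on them. The full proof is in Appendix D.2.

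## 6. Conclusion

The upper bounds of HHMH rest on two short estimates, one for the expected posterior odds and one for an expected noisy maximum. The second also shows that the extra logarithm under full information came from the analysis alone. RNM-FTNL with Laplace noise attains both the instance-dependent and the minimax rate.

# Appendix

Appendix A lists elementary facts. Appendices B and C treat the bandit algorithms, and Appendix D treats full information.

## A. Useful Facts

**Fact 1 (Hoeffding, 1963).** If $Y$ is a sum of $n$ independent variables, each confined to an interval of length $c$, then $\mathbb P\{Y-\mathbb EY>u\}\le e^{-2u^2/(nc^2)}$ for $u\ge0$.

**Fact 2 (Laplace tail).** If $Z\sim\mathrm{Lap}(b)$, then $\mathbb P\{|Z|>u\}=e^{-u/b}$ for $u\ge0$.

**Fact 3 (two geometric sums and an integral).** For $x\ge0$,
$$\sum_{n\in\mathbb D,\ n\le x}n\le2x,\qquad\sum_{n\in\mathbb D,\ n\le x}\sqrt n\le\frac72\sqrt x,\qquad\int_0^\infty\min\{1,Ke^{-u}\}\,du=\kappa.$$

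## B. Proofs for Anytime-Lazy-UCB

### B.1 A Decomposition for Both Algorithms

Generate in advance the successive rewards of each arm and all the Laplace noise. This does not change the law of the pulls. It defines $\widehat\mu_{i,n}$ for every $n\in\mathbb D$ as a mean of $n$ independent Bernoulli($\mu_i$) variables.

Fix an arm $j\ne1$, let $n_j(T)$ be its number of pulls, and set
$$\Delta=\Delta_j,\qquad y=\mu_j+\frac\Delta2,\qquad m=\frac{192\ln T}{\Delta\min\{\Delta,\epsilon\}}.$$
Call a round $t\in(K,T]$ *good* if, for both $i\in\{1,j\}$ and with $n=O_i(t)$,
$$|\widehat\mu_{i,n}-\mu_i|\le\sqrt{3\ln(t)/n}\qquad\text{and}\qquad|Z_{i,n}|\le3\ln(t)/\epsilon.$$
This event is determined by the pulls, rewards and noise before round $t$. By Facts 1 and 2 and a union bound over $i$ and $n\le t$, it fails with probability at most $2t(2t^{-6}+t^{-3})\le3t^{-2}$. Since $t\ge3$, the expected number of rounds that are not good is at most 2.

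If $n\ge m$, then $\sqrt{3\ln(t)/n}\le\Delta/8$ and $3\ln(t)/(\epsilon n)\le\Delta/64$. Hence in a good round
$$\overline\mu_1(t)\ge\widehat\mu_{1,O_1(t)},\qquad\text{and}\qquad\overline\mu_j(t)\le\mu_j+\frac\Delta8+\frac\Delta{32}\le y-\frac\Delta4\quad\text{if }O_j(t)\ge m.\tag{2}$$

By (1) and Fact 3, arm $j$ is pulled at most $4m$ times while $O_j(t)<m$. Counting also the initial pull, we get
$$\mathbb E\,n_j(T)\le3+4m+\mathbb EU+\mathbb EV,\tag{3}$$
where

- $U$ counts the good rounds with $O_j(t)\ge m$ and $\theta_j(t)>y$;
- $V$ counts the good rounds with $J_t=j$ and $\theta_j(t)\le y$.

### B.2 Proof of Theorem 3

In a good round, (2) gives $\theta_1(t)\ge\mu_1>y$, so $V=0$. If also $O_j(t)\ge m$, it gives $\theta_j(t)\le y-\Delta/4+\Delta/8<y$, so $U=0$. Since $\ln T\ge1$, (3) yields
$$\Delta_j\,\mathbb E\,n_j(T)\le\frac{800\ln T}{\min\{\Delta_j,\epsilon\}}.\tag{4}$$
Summing over $j\ne1$ proves the first bound.

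For any $\gamma>0$, the arms with $\Delta_j\le\gamma$ contribute at most $\gamma T$ in total. By (4), the others contribute at most $800K\ln(T)(1/\gamma+1/\epsilon)$. Taking $\gamma=\sqrt{800K\ln(T)/T}$ proves the second bound. ∎

## C. Proofs for Lazy-DP-TS

### C.1 Proof of Lemma 5

The density of $B_{n,a}$ on $(0,1)$ is proportional to $g_a(x)=x^{na}(1-x)^{n(1-a)}$. Thus $Q_n(a)=\int_0^yg_a\big/\int_y^1g_a$.

(i) For $a<x<1$,
$$(\ln g_a)'(x)=-\frac{n(x-a)}{x(1-x)}\le-4n(x-a).$$
So $g_a(x+u)\le e^{-2nu^2}g_a(x)$ whenever $a<x<1-u$. Integrating over these $x$ gives the claim.

(ii) For $a'>a$, the ratio $w=g_{a'}/g_a$ is increasing. Passing from $a$ to $a'$ therefore multiplies the numerator of $Q_n$ by at most $w(y)$ and the denominator by at least $w(y)$.

(iii) Put $h=(\mu-y)/2$ and $g=g_{\widehat\mu}$. Cauchy–Schwarz gives $h^2\le\int_y^{y+h}g\cdot\int_y^{y+h}(1/g)$, so
$$Q_n(\widehat\mu)\le\frac1{h^2}\int_y^{y+h}\!\!\int_0^y\frac{g(x)}{g(z)}\,dx\,dz.$$
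The integrand is a product of $n$ independent likelihood ratios, one for each observation. For $0<x\le y\le z\le y+h$,
$$\mathbb E\,\frac{g(x)}{g(z)}=\Big(\mu\frac xz+(1-\mu)\frac{1-x}{1-z}\Big)^n=\Big(1-\frac{(\mu-z)(z-x)}{z(1-z)}\Big)^n\le e^{-4nh(y-x)},$$
because $\mu-z\ge h$ and $z(1-z)\le1/4$. Integrating gives
$$\mathbb E\,Q_n(\widehat\mu)\le\frac1{h^2}\cdot h\cdot\frac1{4nh}=\frac1{n(\mu-y)^2}.\qquad∎$$

### C.2 Proof of Theorem 4

We bound $\mathbb EU$ and $\mathbb EV$ in (3). Write $\mathbb P_t$ for probability given everything before round $t$. Since $\widehat\mu_{1,O_1(t)}$ and $y-\Delta/4$ lie in $[0,1]$, both conclusions of (2) also hold for the clipped values $a_1(t)$ and $a_j(t)$.

**Upper bounding $\mathbb EU$.** In a good round with $O_j(t)\ge m$, Lemma 5(i) gives $\mathbb P_t\{\theta_j(t)>y\}\le e^{-m\Delta^2/8}\le1/T$. Hence $\mathbb EU\le1$.

**Upper bounding $\mathbb EV$.** Let $A$ be the event that $\theta_i(t)\le y$ for all $i\ne1$. If arm $j$ wins with an index of at most $y$, then $A$ holds and $\theta_1(t)\le y$. If $A$ holds and $\theta_1(t)>y$, then arm 1 wins. Under $\mathbb P_t$ the event $A$ is independent of $\theta_1(t)$, so
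$$\mathbb P_t\{J_t=j,\ \theta_j(t)\le y\}\le Q_{O_1(t)}\big(a_1(t)\big)\;\mathbb P_t\{J_t=1\}.$$
In a good round, (2) and Lemma 5(ii) allow us to replace $a_1(t)$ by $\widehat\mu_{1,O_1(t)}$. Summing over $t$, and then using (1) and Lemma 5(iii),
$$\begin{aligned}
\mathbb EV&\le\mathbb E\sum_{t=K+1}^TQ_{O_1(t)}\big(\widehat\mu_{1,O_1(t)}\big)\,\mathbf 1\{J_t=1\}\\
&\le\sum_{n\in\mathbb D,\ n\le T}2n\,\mathbb E\,Q_n(\widehat\mu_{1,n})\ \le\ \frac{8(1+\log_2T)}{\Delta^2}\ \le\ \frac{20\ln T}{\Delta^2}.
\end{aligned}$$

Now (3) gives $\mathbb E\,n_j(T)\le4+4m+20\ln(T)/\Delta^2$. This implies (4), since $4+768+20\le800$. Both regret bounds follow from (4) as in Appendix B.2. ∎

## D. Proofs for the Full Information Setting

### D.1 Proof of Theorem 7

Below, $\sum_n$ runs over $n\in\mathbb D$ with $n\le T/2$. By the definition of the algorithm,
$$\mathcal R(T)\le1+\sum_n2n\,\mathbb E\Delta_{L_n}.\tag{5}$$

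For $x\ge0$, let $F(x)=\mathbb E\max_j(Z_j-x\Delta_j)$, where the $Z_j$ are independent $\mathrm{Lap}(b)$ variables. The function $F$ is nonincreasing, and $F(x)\ge\mathbb EZ_1=0$. Telescoping and Facts 2 and 3 therefore give
$$\sum_n\big(F(n/2)-F(n)\big)\le F(0)\le\int_0^\infty\min\{1,Ke^{-u/b}\}\,du=b\kappa.\tag{6}$$

**One epoch.** Fix $n$, write $L=L_n$, and put $\xi_j=S_j-S_1+n\Delta_j$. The vector $\xi$ has mean zero and is independent of $Z$, and $L$ maximizes $Z_j-n\Delta_j+\xi_j$. Jensen's inequality, applied given $Z$, yields
$$F(n)\le\mathbb E\max_j\,(Z_j-n\Delta_j+\xi_j)=\mathbb E\Big[Z_L-\frac n2\Delta_L\Big]-\frac n2\mathbb E\Delta_L+\mathbb E\xi_L.$$
The first term on the right is at most $F(n/2)$. Hence
$$\frac n2\,\mathbb E\Delta_L\le F(n/2)-F(n)+\mathbb E\xi_L.\tag{7}$$

Let $M_n=\max_j\xi_j$, which is nonnegative because $\xi_1=0$. By Fact 1 with $c=2$, a union bound and Fact 3,
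$$\mathbb P\{M_n>v\sqrt n\}\le q(v):=\min\{1,Ke^{-v^2/2}\},\qquad\int_0^\infty v\,q(v)\,dv=\kappa.\tag{8}$$

**The instance-independent bound.** By (8), $\mathbb EM_n^2\le2n\kappa$, so $\mathbb E\xi_L\le\sqrt{2n\kappa}$. Then (5), (6), (7) and Fact 3 give
$$\mathcal R(T)\le1+4b\kappa+4\sum_n\sqrt{2n\kappa}\le1+4b\kappa+14\sqrt{\kappa T}.$$

**The instance-dependent bound.** Put $\delta=\Delta_{\min}/4$. Either $L=1$ and $\xi_L=0$, or $\Delta_L/4\ge\delta$. In both cases $\xi_L\le n\Delta_L/4+(M_n-n\delta)_+$, so (7) gives
$$\frac n4\,\mathbb E\Delta_L\le F(n/2)-F(n)+\mathbb E(M_n-n\delta)_+.$$
To sum the last term, use (8), exchange the sum and the integral, and apply Fact 3:
$$\sum_n\mathbb E(M_n-n\delta)_+\le\sum_n\sqrt n\int_{\delta\sqrt n}^\infty q(v)\,dv=\int_0^\infty q(v)\sum_{n:\,\sqrt n\le v/\delta}\sqrt n\;dv\le\frac{7\kappa}{2\delta}=\frac{14\kappa}{\Delta_{\min}}.$$
With (5) and (6), we conclude that $\mathcal R(T)\le1+8\,(b\kappa+14\kappa/\Delta_{\min})$. ∎

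### D.2 Proof of Theorem 8

Under $P_0$, all rewards are independent Bernoulli($1/2$) variables. The instance $P_j$ differs only in that action $j$ has mean $1/2+\Delta$.

Fix an integer $0\le n<N$. Let $\pi_j(x)$ be the probability that the algorithm plays $j$ in round $n+1$ when the first $n$ reward vectors are $x$. Thus $\sum_j\pi_j(x)=1$. We claim that
$$p:=\frac1K\sum_{j=1}^K\mathbb E_j\pi_j\le\frac34.$$
Since $n<N$, at least one of the following cases applies.

**Case 1: $n\le\ln(K)/(16\Delta^2)$.** The likelihood ratio $\Lambda_j$ of $P_j$ to $P_0$ on $n$ rounds satisfies $\mathbb E_0\Lambda_j^2=(1+4\Delta^2)^n\le K^{1/4}$. By Cauchy–Schwarz,
$$Kp=\mathbb E_0\sum_j\Lambda_j\pi_j\le\Big(\mathbb E_0\sum_j\Lambda_j^2\Big)^{1/2}\Big(\mathbb E_0\sum_j\pi_j^2\Big)^{1/2}\le K^{5/8}.$$
As $K\ge4$, we get $p\le K^{-3/8}\le3/4$.

**Case 2: $n\le\ln(K)/(10\epsilon\Delta)$.** Draw $n$ reward vectors $X$ from $P_0$. Turn each zero reward of action $j$ into a one, independently with probability $2\Delta$. The result $X^{(j)}$ is a sample from $P_j$.

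The number of altered vectors has mean $n\Delta$. By Markov's inequality, it exceeds $4n\Delta$ with probability at most $1/4$. When it does not, applying Definition 1 once for each altered vector gives
$$\pi_j(X^{(j)})\le e^{4\epsilon n\Delta}\pi_j(X)\le K^{2/5}\pi_j(X).$$
Thus $\mathbb E_j\pi_j\le1/4+K^{2/5}\,\mathbb E_0\pi_j$. Averaging over $j$ gives $p\le1/4+K^{-3/5}\le3/4$.

By the claim, each of the first $\lceil N\rceil\le T$ rounds has regret at least $\Delta/4$ on average over $P_1,\dots,P_K$. One of these instances therefore has $\mathcal R(T)\ge N\Delta/4$. ∎
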